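# Running Any Stochastic Bandit Algorithm on One Bit per Batch

Claude

*Autonomous unpublished manuscript*

## Abstract

Lau et al. (2026) introduced a bandit model in which the learner commits to $B$ pulls at a time and a memoryless agent answers each batch with one bit. They showed that this costs little when rewards are linear. We show that the phenomenon does not depend on linearity. Let $\mathcal F$ be any class of bounded mean reward functions, and let the noise have conditional variance at most one. We convert an arbitrary sequential, full-precision algorithm, used as a black box, into a one-bit protocol. If the algorithm guarantees regret $R(f)$ under all such noise when the mean is $f$, then the protocol guarantees $\widetilde O(R(f)+BH)$. Here $H$ is the sequential fat-shattering dimension of $\mathcal F$ at a critical scale, which is at most of the order of the metric entropy. Hence, for every class, the minimax regret with one bit per batch equals the unconstrained minimax regret up to logarithmic factors and an additive term $BH$. That term is unavoidable in general. If the learner may choose the batch lengths, then $\widetilde O(H)$ one-bit batches in total give regret $\widetilde O(R(f)+\sqrt{HT})$ over $T$ pulls. The noise model matters: against algorithms that need only handle Gaussian noise, one-bit protocols can lose a factor $\widetilde\Omega(\sqrt H)$.

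## 1 Introduction

A bandit algorithm normally sees each reward at once and in full. Lau et al. (2026) removed both assumptions. Their learner prescribes a batch of $B$ pulls, and an agent who remembers nothing of earlier batches returns one bit about the rewards. For linear rewards in $d$ dimensions with finite-variance noise, they obtained regret $\widetilde O(dB+d\sqrt T)$. This is the unconstrained rate plus one batch per unknown parameter.

Their result suggests that a bandit learner may need feedback only in proportion to what there is to learn. Their algorithms, however, estimate the mean of each arm in a $G$-optimal design and extrapolate linearly. For general rewards there are two obstacles:

- **There may be no small set of arms to estimate.** The learner may have to examine many more arms than it will ever receive bits.
- **There may be no batched algorithm to quantize.** A minimax-optimal algorithm for a general class is not known explicitly, and each of its choices may depend on the previous reward.

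We overcome both by simulating the unconstrained algorithm itself. Writing $R_T^*$ and $R_{T,B}^*$ for the minimax regret without and with the constraints, we prove that every class $\mathcal F$ satisfies
$$
R_T^*(\mathcal F)\ \le\ R_{T,B}^*(\mathcal F)\ \le\ \widetilde O\big(R_T^*(\mathcal F)+BH\big).
$$

Sections 1.1 and 1.2 review earlier work and summarize the contributions. Section 2 defines the model, Section 3 states the results, and Section 4 gives the algorithms. The appendices contain the proofs.

### 1.1 Related Work

**Quantized rewards.** Hanna et al. (2022) gave a quantizer that can be placed on top of a general bandit algorithm and uses about three bits after every pull. Mitra et al. (2023) treated linear and generalized linear bandits with a per-round bit budget. Salgia and Zhao (2023) obtained near-optimal regret for linear bandits on the unit ball with $O(d\log T)$ bits in total, and also considered sparse parameters.

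The closest work is Lau et al. (2026). Besides the bound above, they prove regret $\widetilde O(B\log|\mathcal A|+d^{3/2}\sqrt B\log^{5/2}|\mathcal A|+\sqrt{dT\log|\mathcal A|})$ for an action set $\mathcal A$. The first two terms may be replaced by $dB\log|\mathcal A|$.

**Batches and delays.** Few batches suffice for multi-armed bandits when feedback is unquantized (Perchet et al., 2016; Gao et al., 2019). Joulani et al. (2013) gave black-box reductions for delays. Their general reduction runs parallel copies of the algorithm and loses a multiplicative factor, while their stochastic reduction pays an additive penalty for each arm. Huang et al. (2026) and Lyu and Huang (2026) limited the information carried between batches, in multi-armed and Lipschitz bandits respectively.

**Techniques.** Several ingredients come from elsewhere.

- Recording only the queries on which a predictor errs is the method of Roth and Roughgarden (2010) and of Steinhardt et al. (2016). Those works need answers within a tolerance, whereas a bandit algorithm needs rewards with the correct conditional mean.
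- Running ahead and repairing the first disagreement appears in protocol compression (Barak et al., 2013).
- Our predictor is a real-valued form of the algorithm of Littlestone (1988), as in Rakhlin et al. (2015).
- We remove bias by randomized multilevel estimation (McLeish, 2011; Rhee and Glynn, 2015).
- Our decoding step is related to the distributed simulation of Acharya et al. (2020).

### 1.2 Contributions

- We give a black-box reduction from sequential algorithms to protocols with one bit per batch of size $B$, for an arbitrary reward class (Theorem 1). It holds for each mean function separately, so it also preserves gap-dependent guarantees.
- We give a second reduction that uses only $\widetilde O(H)$ one-bit batches when their lengths are free (Theorem 2).
- For single-index models with dense, sparse or low-rank parameters, we determine the one-bit minimax regret in terms of the unconstrained one, up to logarithmic factors and for all $B$ and $T$ (Corollary 3).
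- We show that Theorem 1 is false if the benchmark is regret under Gaussian noise (Proposition 2).

## 2 Problem Setup

Let $\mathcal A$ be a finite action set, $\mathcal F\subseteq[-1,1]^{\mathcal A}$ a known nonempty class, and $T\ge3$ the horizon. An *environment with mean $f\in\mathcal F$* draws the reward $Y_t$ from a distribution that may depend on $A_1,Y_1,\dots,A_{t-1},Y_{t-1},A_t$, subject to
$$
\mathbb E[Y_t\mid A_1,Y_1,\dots,A_t]=f(A_t),\qquad \operatorname{Var}(Y_t\mid A_1,Y_1,\dots,A_t)\le1. \tag{1}
$$
Write $f^*=\max_a f(a)$ and $\Delta(a)=f^*-f(a)$.

A *sequential algorithm* $\mathsf A$ maps each transcript of arms and rewards to a distribution over the next arm. Black-box access means that we can sample from this distribution for any transcript. Its *regret at $f$* is
$$
R_T(\mathsf A,f)=\sup\ \mathbb E\sum_{t=1}^T\Delta(A_t),
$$
where the supremum is over environments with mean $f$.

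A *one-bit protocol* $\mathsf P$ repeats the following steps and is cut off after $T$ pulls.

1. Using its private coins and the earlier bits, the learner chooses a sequence of arms and a binary function of their rewards.
2. The agent pulls these arms in the given order.
3. The agent returns the value of the function.

The protocol has *batch size $B\le T$* if every sequence has length $B$. We define $R_T(\mathsf P,f)$ as above. The infimum of $\sup_{f\in\mathcal F}R_T(\cdot,f)$ is denoted by $R_T^*(\mathcal F)$ over sequential algorithms, and by $R_{T,B}^*(\mathcal F)$ over protocols with batch size $B$.

**Remark 1 (Noise).** After rescaling, condition (1) includes the i.i.d. noise of constant variance in Lau et al. (2026). The environment may react to past pulls and rewards. It does not see the learner's coins or quantizers.

**Complexity of the class.** Consider a complete binary tree whose internal nodes are labelled by pairs $(a,z)\in\mathcal A\times\mathbb R$. It is *$\alpha$-shattered* if, for each root-to-leaf path, some $f\in\mathcal F$ has $f(a)\ge z+\alpha$ at every right turn and $f(a)\le z-\alpha$ at every left turn. The sequential fat-shattering dimension $D_\alpha(\mathcal F)$ is the largest depth of such a tree. Define
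$$
H=1+\min_{\alpha\in\{1,1/2,1/3,\dots,1/T\}}\big\{D_\alpha(\mathcal F)+T\alpha^2\big\}. \tag{2}
$$
Functions realizing different paths are $2\alpha$-separated in the supremum norm. Taking $\alpha=1/T$ therefore gives
$$
H\le2+\log_2N\quad\text{if $\mathcal F$ has a $\tfrac1{2T}$-cover of size $N$ in the supremum norm.} \tag{3}
$$
For example, $H=O(d\log T)$ for linear rewards in $d$ dimensions. Unless stated otherwise, $O(\cdot)$ hides absolute constants and $\widetilde O(\cdot)$ also hides fixed powers of $\log T$.

## 3 Main Results

### 3.1 Regret Lower Bounds

Two lower bounds determine what a general reduction can promise. The first is the counting argument behind the communication lower bound of Lau et al. (2026), stated for any class.

**Proposition 1 (Additive Term).** *Suppose that $f_1,\dots,f_N\in\mathcal F$ and that no arm has gap less than $\gamma$ under two of them. Then every protocol with at most $M$ batches has regret at least $\gamma T(1-2^{M-1}/N)$ at some $f_j$, even without noise. Moreover,*
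$$
R^*_{T,B}(\mathcal F)\ge\tfrac\gamma2\min\{T,\,B\lfloor\log_2N\rfloor\}.
$$

The second shows that the benchmark cannot be replaced by regret under Gaussian noise.

**Proposition 2 (Gaussian Benchmark).** *Fix an integer $c\ge2$. For every sufficiently large perfect square $k$, let $B=k$ and $T=k^{c+1/2}$. There is a class with $H=O_c(k\log k)$ for which, under i.i.d. standard Gaussian noise:*

1. *some sequential algorithm has expected regret $O_c(T\log k/\sqrt k)$ on every instance;*
2. *every one-bit protocol with batch size $B$ has expected regret at least $T/4$ on some instance.*

Since $c$ is arbitrary, no additive term polynomial in $B$ and $H$ can absorb this loss.

### 3.2 Regret Upper Bounds

Our main result is the following.

**Theorem 1 (Fixed Batch Size).** *For every class $\mathcal F$, every $B\le T$ and every sequential algorithm $\mathsf A$, Algorithm 1 is a one-bit protocol $\mathsf P$ with batch size $B$ that uses $\mathsf A$ as a black box and satisfies*
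$$
R_T(\mathsf P,f)=O\big(R_T(\mathsf A,f)\log^6T+BH\log^2T\big)\qquad\text{for every }f\in\mathcal F.
$$

A protocol can be executed by a sequential algorithm, so the next statement is immediate.

**Corollary 1 (Minimax Regret).** *Every class satisfies $R_T^*(\mathcal F)\le R_{T,B}^*(\mathcal F)=\widetilde O(R_T^*(\mathcal F)+BH)$. In particular, one bit per batch costs only logarithmic factors whenever $B\le R_T^*(\mathcal F)/H$.*

**Theorem 2 (Free Batch Lengths).** *For every class $\mathcal F$ and every sequential algorithm $\mathsf A$, Algorithm 2 is a one-bit protocol $\mathsf P$ that uses $\mathsf A$ as a black box, always has $O(H\log^5T)$ batches, and satisfies*
$$
R_T(\mathsf P,f)=\widetilde O\big(R_T(\mathsf A,f)+\sqrt{HT}\big)\qquad\text{for every }f\in\mathcal F.
$$

We give two applications.

**Corollary 2 (Linear Rewards).** *Suppose that $\mathcal F$ consists of linear functions on $\mathcal A\subset\mathbb R^d$, where $|\mathcal A|\ge2$, and has a $\frac1{2T}$-cover of size at most $e^p$, where $p\ge1$. Then*
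$$
R^*_{T,B}(\mathcal F)=\widetilde O\Big(pB+\sqrt{dT\min\{p,\log|\mathcal A|\}}\Big).
$$
*There is also a protocol with batch size $B$ and regret $\widetilde O(pB+d\log|\mathcal A|/\Delta_{\min})$ at every $f$, where $\Delta_{\min}$ is the smallest positive gap under $f$.*

In the setting of Lau et al. (2026) we have $p=O(d\log T)$, so their term $dB\log|\mathcal A|$ becomes $dB$. For $s$-sparse parameters, with parameters and arms in the unit ball, the bound is $\widetilde O(sB+\sqrt{sdT})$ up to factors of $\log d$. No term like $d^{3/2}\sqrt B$ appears.

The second application does not require knowing the unconstrained rate. Let $\Theta\subset\mathbb R^d$ be one of the following sets, with $k$ degrees of freedom:

- all unit vectors, with $k=d$;
- the $s$-sparse unit vectors, with $k=s$;
- the $d_1\times d_2$ matrices of unit Frobenius norm and rank at most $s\le\min\{d_1,d_2\}$, with $d=d_1d_2$ and $k=s(d_1+d_2)$.

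**Corollary 3 (Single-Index Rewards).** *Let $\mathcal F=\{a\mapsto\psi(\langle a,\theta\rangle):\theta\in\Theta\}$, where $\psi:[-1,1]\to[-1,1]$ is nondecreasing and $1$-Lipschitz with $\psi(0.95)-\psi(0.9)=\Omega(1)$. Suppose that $\mathcal A$ lies in the unit ball and that $\max_a\langle a,\theta\rangle\ge0.95$ for all $\theta\in\Theta$. Then, up to powers of $\log(dT)$,*
$$
R^*_{T,B}(\mathcal F)=\widetilde\Theta\big(R_T^*(\mathcal F)+\min\{T,kB\}\big).
$$
*With free batch lengths, regret $o(T)$ requires $\Omega(k)$ batches.*

Thus neither the term $BH$ in Theorem 1 nor the number of batches in Theorem 2 can be improved in general by more than logarithmic factors.

### 3.3 Discussion and Open Problems

The term $BH$ is not tight for every class. In particular, we do not close the gap left by Lau et al. (2026) for unrestricted linear rewards on polynomially many arms. We also do not know whether $\sqrt{HT}$ is needed in Theorem 2. Our agent only computes averages, medians and comparisons, but the learner's predictor need not be efficiently computable. We have not optimized the powers of $\log T$.

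## 4 Proposed Algorithms

We let $\mathsf A$ run ahead on predicted rewards, and use the agent to find the first round in which the prediction must be replaced. A prediction with error $\delta$ needs replacing only with probability about $\delta^2$. Indeed, for $0<|\delta|\le1$, adding a jump of size $1/\delta$ with probability $\delta^2$ gives the correct mean and variance at most one. Each jump at a large enough scale exposes an error of the predictor, and a good predictor makes few such errors.

Two difficulties remain. First, the simulated reward must have the correct mean although $\delta$ is unknown. Second, the position of the first jump must be recovered from one bit, after the rewards that determined it are gone. Simply measuring again does not suffice. By then the environment has seen the speculative arms, so it could influence which of the random choices of $\mathsf A$ are kept.

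### 4.1 Preliminaries: Predictions, Probes and Debiasing

Let $\alpha$ attain the minimum in (2), and let $w_0$ be the largest power of two not exceeding $T^{-1/2}$. The *widths* are $1,\frac12,\frac14,\dots,w_0$, and $m=\Theta(\log T)$ is their number. Set
$$
L=\lceil24\ln T\rceil,\qquad r=2L+1,\qquad v=22m^2.
$$
Let $\mathsf A^v$ be the algorithm that repeats each arm of $\mathsf A$ for $v$ rounds and passes the average reward to $\mathsf A$. The learner builds a *simulated transcript* of $\mathsf A^v$.

**Predictor.** The learner maintains a function $u:\mathcal A\to[-1,1]$. We write $\delta(a)=f(a)-u(a)$. A *correction* gives the predictor an arm with $|\delta(a)|\ge3\alpha$, together with the sign of $\delta(a)$. The predictor of Lemma 2 changes only at corrections and admits at most $D_\alpha(\mathcal F)$ of them.

**Random widths.** A random width $W$ satisfies $\mathbb P(W\le w)=w^2$ for every width $w$. Its law $\pi$ has $\frac34w^2\le\pi(w)\le w^2$. A width is *small* if it is below $12\alpha$ or equals $w_0$. Thus
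$$
\mathbb E[W^{-2}]=\Theta(L),\qquad \mathbb P(W\text{ is small})\le144H/T. \tag{4}
$$

**Probes.** A probe $(a,w)$ pulls $a$ for $L$ blocks of $64/w^2$ rounds, so it costs $c(w)=64L/w^2$ pulls. It *fires* if the median of the block averages differs from $u(a)$ by at least $3w/4$. By Lemma 1, except with conditional probability at most $T^{-3}$,
$$
|\delta(a)|\ge w\ \Longrightarrow\ \text{the probe fires}\ \Longrightarrow\ |\delta(a)|>w/2. \tag{5}
$$

**Estimation.** The routine $\mathrm{Estimate}(a,\varepsilon)$ of Lemma 3 finds $f(a)$ to within $\varepsilon$ with high probability, using one-bit batches of the arm $a$. Its batch length is $B$ in Algorithm 1 and $\lceil\varepsilon^{-2}\rceil$ in Algorithm 2.

**Debiasing.** Let $[x]_b$ denote $x$ clipped to $[-b,b]$. Put $\phi_w(x)=[x]_{2w}-[x]_w$ for $w>w_0$, and $\phi_{w_0}(x)=[x]_{2w_0}$. Each $\phi_w$ is $1$-Lipschitz and bounded by $2w$. Moreover,
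$$
\sum_w\phi_w(x)=x\quad\text{for }|x|\le2,\qquad \phi_w(x)=0\quad\text{for }w>w_0,\ |x|\le w. \tag{6}
$$
The routine $\mathrm{Debias}(a,W)$ computes $X_w=\mathrm{Estimate}(a,w/4)-u(a)$ for $w=W,W/2,\dots$. After each width it continues with probability $1/4$, using a fresh coin, and it always stops at $w_0$. It returns
$$
\frac1{\pi(W)}\Big(\phi_W(X_W)+\sum_{w<W\text{ reached}}\frac{W^2}{w^2}\big(\phi_W(X_w)-\phi_W(X_{2w})\big)\Big). \tag{7}
$$

**Search.** Given probes $(a_i,W_i)$, the routine $\mathrm{Search}$ places their indices in order at the leaves of a complete binary tree, leaving spare leaves empty. The depth is the smallest positive one that suffices. To *test* a node, it runs the half-width probes $(a_i,W_i/2)$ below that node in one batch and asks whether any fires. Starting from the root, it tests both children of every retained node and retains the leftmost $r-1$ positive nodes of the new level, or all of them if there are fewer. It returns the retained leaves. In our uses the depth is $O(L)$, so $\mathrm{Search}$ takes $O(rL)$ batches and probes each index $O(L)$ times.

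**Common template.** Both algorithms extend the simulated transcript by *attempts*. Each algorithm specifies a window length $\ell$, a cut $\ell'\le\ell$, and a set of *forced* widths containing the small ones. An attempt has four steps.

1. **Speculate.** Continue $\mathsf A^v$ from the simulated transcript to obtain a *window* $a_1,\dots,a_\ell$, giving it $u(a_i)$ as the reward of $a_i$. Draw independent widths $W_1,\dots,W_\ell$. Let $\tau$ be the first index at most $\ell'$ whose width is forced, or $\infty$ if there is none.
2. **Probe.** In one batch, run the probes $(a_i,W_i)$ with $i\le\ell'$ and $i<\tau$, in increasing order. Let $I$ be the first index that fires, or $I=\tau$ if none fires. The agent returns $h(I)$, where $h:\{1,\dots,\ell,\infty\}\to\{0,1\}$ has fresh independent Bernoulli$(1/r)$ values drawn by the learner.
3. **Decode.** If the bit is $0$, reject. Otherwise run $\mathrm{Search}$ on these probes, and let $\mathcal L$ consist of its output and $\tau$. If exactly one element of $\mathcal L$ has $h$-value $1$, accept with probability $(1-1/r)^{r-|\mathcal L|}$ and take that element to be $I$. Reject in all other cases.
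4. **Commit.** On acceptance, append $(a_i,u(a_i))$ to the simulated transcript for each $i\le\ell'$ with $i<I$. If $I<\infty$, also append $(a_I,\,u(a_I)+\mathrm{Debias}(a_I,W_I))$. Finally, if $I<\tau$, correct the predictor at $a_I$ using the sign of $X_{W_I}$.

A rejected attempt leaves the simulated transcript and the predictor unchanged.

### 4.2 Algorithm 1: Fixed Batch Size

Let $\bar c=\mathbb E[c(W/2)]=\Theta(L^2)$.

**Small-$B$ regime ($B<4\bar c$).** Keep $u\equiv0$. Repeatedly draw the next arm $a$ of $\mathsf A^v$ and a width $W$, and commit $(a,\mathrm{Debias}(a,W))$. Stop when $T$ rounds have been committed.

**Large-$B$ regime ($B\ge4\bar c$).** Make attempts while fewer than $T$ rounds have been committed, with these choices:

- The window length is $\ell=\lfloor B/(4\bar c)\rfloor$.
- A width $w$ is forced if it is small or if $c(w/2)>B/2$.
- The cut $\ell'$ is the first $i$ with $\sum_{j\le i}c(W_j/2)>B/2$, or $\ell$ if there is none.

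The probes of Step 2 then cost at most $B$ pulls in total, even at half width. Each batch in Steps 2 and 3 is padded at its end to length $B$. The padding arm is drawn uniformly from $a_1,\dots,a_\ell$, once per attempt.

### 4.3 Algorithm 2: Free Batch Lengths

Windows may now have length of order $T/H$, so a wasted window could be expensive. We limit its predicted cost, and test the predictor on cheaper samples first.

Let $K=1200H$. If $K>T$, play one arm in a single batch. Otherwise put $\bar\ell=\lceil T/K\rceil$.

**Window rule.** Let $n$ be the number of committed rounds. Let $u_1,\dots,u_n$ be the predictions that were made for their arms, and set $u_0=0$ and $\bar u=\frac1{n+1}\sum_{t=0}^nu_t$. A counter $\Gamma$ starts at $1$. When round $t$ is committed, $\Gamma$ increases by $|u_t-\bar u|$, with $\bar u$ evaluated at the start of that attempt. A window ends at the first $\ell$ such that
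$$
\ell\ge\frac{n+1}K\qquad\text{or}\qquad\sum_{i\le\ell}|u(a_i)-\bar u|\ge\frac\Gamma K. \tag{8}
$$
While $n<T$, this gives $\ell\le\min\{\bar\ell,n+1\}$. We take $\ell'=\ell$, and only small widths are forced. Empty batches are skipped, since their bit is known.

**Main loop.** While $n<T$, perform the following iteration, at most $N=\lceil C_0HL^2\rceil$ times, where $C_0$ is a large absolute constant.

1. **Rehearse.** For $s=1,2,4,\dots$ with $s\le\bar\ell$, perform the following stage.
   - Draw $s$ independent *samples*. To draw one, generate a fresh window without pulling any arm, choose a uniform index in $\{1,\dots,\bar\ell\}$, and keep the arm at that index if there is one. Give each kept arm an independent width.
   - In one batch, probe the kept arms that precede the first small width, and ask whether any fires.
   - If so, run $\mathrm{Search}$, take any returned probe $(a,W)$, correct the predictor using $\mathrm{Estimate}(a,W/4)$, and end the iteration. If none fires but a small width was drawn, also end the iteration.
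2. **Attempt.** If the iteration has not ended, make one attempt.

Any pulls remaining after the loop form one final batch.

## 5 Conclusion

Under conditional variance bounds on the noise, every bandit algorithm can be run with one bit per batch. The price is a polylogarithmic factor and about one batch for each error of an online predictor. The near-optimality found by Lau et al. (2026) for linear rewards is therefore an instance of a general fact about stochastic bandits. A natural next question is which property of a class determines its exact additive penalty.

## References

- J. Acharya, C. Canonne and H. Tyagi (2020). Inference under information constraints II: Communication constraints and shared randomness. *IEEE Trans. Inf. Theory*.
- B. Barak, M. Braverman, X. Chen and A. Rao (2013). How to compress interactive communication. *SIAM J. Comput.*
- R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer and J. Ullman (2016). Algorithmic stability for adaptive data analysis. *STOC*.
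- S. Ben-David and E. Blais (2020). A tight composition theorem for the randomized query complexity of partial functions. *FOCS*.
- R. Camilleri, K. Jamieson and J. Katz-Samuels (2021). High-dimensional experimental design and kernel bandits. *ICML*.
- E. Candès and Y. Plan (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*.
- Z. Gao, Y. Han, Z. Ren and Z. Zhou (2019). Batched multi-armed bandits problem. *NeurIPS*.
- O. Hanna, L. Yang and C. Fragouli (2022). Solving multi-arm bandit using a few bits of communication. *AISTATS*. arXiv:2111.06067.
- R. Huang, Z. Lyu, X. Zhu and Z. Huang (2026). Few batches or little memory, but not both: Simultaneous space and adaptivity constraints in stochastic bandits. arXiv:2603.13742.
- P. Joulani, A. György and C. Szepesvári (2013). Online learning under delayed feedback. *ICML*.
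- Lau et al. (2026). Batched stochastic linear bandits with 1-bit communication constraints. arXiv:2605.30976.
- N. Littlestone (1988). Learning quickly when irrelevant attributes abound. *Machine Learning*.
- Z. Lyu and Z. Huang (2026). Memory–batch tradeoffs in Lipschitz bandits. arXiv:2608.07922.
- D. McLeish (2011). A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.*
- A. Mitra, H. Hassani and G. Pappas (2023). Linear stochastic bandits over a bit-constrained channel. *L4DC*. arXiv:2203.01198.
- V. Perchet, P. Rigollet, S. Chassang and E. Snowberg (2016). Batched bandit problems. *Ann. Statist.*
- A. Rakhlin, K. Sridharan and A. Tewari (2015). Online learning via sequential complexities. *JMLR*.
- C.-H. Rhee and P. Glynn (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research*.
- A. Roth and T. Roughgarden (2010). Interactive privacy via the median mechanism. *STOC*.
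- S. Salgia and Q. Zhao (2023). Distributed linear bandits under communication constraints. *ICML*. arXiv:2211.02212.
- J. Steinhardt, G. Valiant and S. Wager (2016). Memory, communication, and statistical queries. *COLT*.

## Appendix A. Concentration and Prediction Lemmas

Both lemmas in this appendix are standard.

**Lemma 1 (Median of means).** *Let an adapted sequence have conditional means within $\beta$ of $\mu$ and conditional variances at most $\sigma^2$, where $\sigma>0$. Form $J$ consecutive blocks of length $n$. With probability at least $1-e^{-J/8}$, the median of the block averages is at distance less than $\beta+2\sigma/\sqrt n$ from $\mu$.*

*Proof.* By orthogonality of martingale differences and Chebyshev's inequality, each block average violates the bound with probability at most $1/4$, given the earlier blocks. The number of violations is therefore dominated by a Binomial$(J,1/4)$ variable. By Hoeffding's inequality it reaches $J/2$ with probability at most $e^{-J/8}$. ∎

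**Lemma 2 (Predictor).** *There is a predictor that admits at most $D_\alpha(\mathcal F)$ corrections, for any $f\in\mathcal F$.*

*Proof.* Maintain a set $V\ni f$, initially $\mathcal F$. With the convention $D_\alpha(\varnothing)=-1$, define
$$
u(a)=\sup\big\{z:\ D_\alpha(\{g\in V:g(a)\ge z\})=D_\alpha(V)\big\}\in[-1,1].
$$
After a positive correction at $a$, keep the functions with $g(a)\ge u(a)+3\alpha$. The dimension drops by the definition of $u(a)$.

After a negative correction, keep the functions with $g(a)\le u(a)-3\alpha$. The functions in $V$ with $g(a)\ge u(a)-\alpha$ have dimension $D_\alpha(V)$. If the retained functions did too, joining the two shattered trees under the root $(a,u(a)-2\alpha)$ would give a tree of depth $D_\alpha(V)+1$ shattered by $V$, which is impossible.

Thus every correction lowers the dimension. It remains nonnegative because $f$ is never removed. ∎

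## Appendix B. Details of the 1-Bit Subroutines

### B.1 Estimate

We adapt the localize-and-refine estimator of Lau et al. (2026, Appendix B). Because the noise distribution may change between batches, each refinement query draws its threshold from the entire range.

**Lemma 3.** *Let $w_0/4\le\varepsilon\le1$ and $1\le b\le64T$. There is a routine that pulls $a$ in one-bit batches of length $b$ and returns $f(a)$ to within $\varepsilon$, except with conditional probability $O(LT^{-3})$. Its number of pulls is deterministic, at least $\varepsilon^{-2}$, and $O(L^2(b+\varepsilon^{-2}))$.*

*Proof.* Put $\mu=f(a)$ and $\sigma=b^{-1/2}$. Each batch average $X$ has conditional mean $\mu$ and conditional variance at most $\sigma^2$.

*Localization.* Bisect $[-1,1]$. At each midpoint $z$, choose a half by the majority of $L$ bits $\mathbf 1\{X\ge z\}$. If $|\mu-z|\ge2\sigma$, each bit points towards $\mu$ with conditional probability at least $3/4$, so the majority errs with probability at most $T^{-3}$. If no such error occurs, $\mu$ stays within $2\sigma$ of the current interval. After $O(L)$ steps we have a point $z$ with $|\mu-z|\le3\sigma$.

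*Refinement.* For a new batch let $x=(X-z)/\sigma$, so that $\mathbb E[x^2]\le10$ given the past. Put $M=20/\varepsilon$ and $\kappa=2\ln(1+M)=O(L)$. Draw a fresh threshold $V$ with density $q(y)=1/(\kappa(1+|y|))$ on $[-M,M]$. It is independent of $x$, because the environment does not see it. From the bit $\mathbf 1\{x\ge V\}$, form
$$
\xi=\frac{\mathbf 1\{x\ge V\}-\mathbf 1\{0\ge V\}}{q(V)}.
$$
Then $\mathbb E[\xi\mid x]=[x]_M$ and $\mathbb E[\xi^2\mid x]\le\kappa(|x|+x^2/2)$. Since $|x-[x]_M|\le x^2/M$, the variable $z+\sigma\xi$ has conditional mean within $\varepsilon/2$ of $\mu$. Its conditional variance is at most $9\kappa\sigma^2$. Apply Lemma 1 with $L$ blocks of $\lceil144\kappa\sigma^2/\varepsilon^2\rceil$ batches. ∎

### B.2 Debias

**Lemma 4.** *Suppose that every call to $\mathrm{Estimate}$ meets its accuracy and that the call at width $w_0$ is exact. Given the whole history before the call, the output $Z$ of $\mathrm{Debias}(a,W)$ satisfies*
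$$
\mathbb E[Z]=\frac{\phi_W(\delta(a))}{\pi(W)},\qquad \mathbb E[Z^2]\le\frac{16mW^2}{\pi(W)^2}.
$$
*The expected number of pulls is $O(L^2B+L^3/W^2)$ in Algorithm 1 and $O(L^3/W^2)$ in Algorithm 2.*

*Proof.* Generate $X_W,X_{W/2},\dots,X_{w_0}$ as if the routine never stopped. The actual routine sees a prefix, whose length is independent of this sequence, and it reaches $w$ with probability $w^2/W^2$. The expectation of the bracket in (7) therefore telescopes to $\phi_W(X_{w_0})=\phi_W(\delta(a))$.

We have $|X_w-X_{2w}|\le3w/4$. If the last width reached is $w'$, the absolute value of the bracket is thus at most
$$
\sum_{w'\le w\le W}\frac{2W^2}{w}\le\frac{4W^2}{w'}.
$$
This case has probability at most $w'^2/W^2$, so it contributes at most $16W^2$ to the second moment of the bracket. There are at most $m$ cases.

For the number of pulls, weight the cost in Lemma 3 by $w^2/W^2$ and sum over $w\le W$. ∎

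### B.3 Search

Call a pair $(a,W)$ *decisive* if $W\le\max\{|\delta(a)|,w_0\}$. Since $|\delta(a)|\le2$, the largest decisive width is at least $|\delta(a)|/2$. Hence a random width satisfies
$$
\mathbb P\big((a,W)\text{ is decisive}\big)\ge\delta(a)^2/4. \tag{9}
$$

**Lemma 5.** *Fix a sequence of arms and draw independent widths for them. Outside an event of probability at most $T^{-3}$, determined by the widths, the following holds. Suppose that an initial segment with no small width is probed, that $\mathrm{Search}$ is run on it, and that all probes obey (5). If any of the original probes fired, then $\mathrm{Search}$ returns a set containing the first such index.*

*Proof.* Call $i$ a *candidate* if $W_i<4|\delta(a_i)|$. When this is possible, it is the event $W_i\le w$ for some width $w$. Its subevent $W_i\le\max\{w/4,w_0\}$ makes $i$ decisive and has conditional probability at least $1/16$. So, given the set of candidates, they are decisive independently, each with probability at least $1/16$.

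The exceptional event is that there are at least $r-1$ candidates and none of the first $r-1$ is decisive. Its probability is at most $(15/16)^{2L}\le T^{-3}$.

Let $I$ be the first index that fired. By (5), no earlier index is decisive. Outside the exceptional event, at most $r-2$ candidates therefore precede $I$. Also $|\delta(a_I)|>W_I/2$, so every node containing $I$ tests positive. Every positive node to its left contains a candidate preceding $I$. Hence the node containing $I$ is retained at every level. ∎

## Appendix C. Proofs of Lower Bounds

### C.1 Proof of Proposition 1

Fix the learner's coins. With at most $M$ batches, it can produce at most $2^{M-1}$ action sequences. Each pull in each sequence has gap less than $\gamma$ for at most one $f_j$. Summed over the $N$ noiseless instances, the number of such pulls is therefore at most $2^{M-1}T$. Averaging over $j$ and over the coins gives the first claim. For the second, apply it to the first $\min\{T,B\lfloor\log_2N\rfloor\}$ pulls. ∎

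### C.2 Proof of Proposition 2

The construction is a sparse variant of the approximate index function of Ben-David and Blais (2020). The analysis uses the monitor argument of Bassily et al. (2016).

Put $d=k^c$, $\eta=k^{-1/2}$ and $\lambda=24\sqrt{k\ln(T+2)}$. There are $M=T/B=d/\sqrt k$ batches. The arms are the indices $i\in\{1,\dots,d\}$ and the vectors $y\in\{\pm1\}^d$. For $x\in\{0,\pm1\}^d$ define
$$
f_x(i)=\eta x_i,\qquad f_x(y)=\mathbf 1\{\langle x,y\rangle\ge\lambda\}.
$$
Let $\mathcal F$ consist of the $f_x$ for which $x$ has between $k/2$ and $2k$ nonzero entries. By (3), $H=O_c(k\log k)$. For large $k$ we have $\lambda\le k/2$, so every member of $\mathcal F$ has maximum $1$.

**A sequential algorithm.** Pull each index $n=\lceil64\lambda^2/k\rceil=O_c(\log k)$ times. Let $y_i$ be the sign of the total reward of index $i$, and play $y$ thereafter. For large $k$ we have $\eta\sqrt n\le1$. Each nonzero coordinate then satisfies
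$$
\mathbb E[x_iy_i]=\mathbb P\big(|N(0,1)|\le\eta\sqrt n\big)\ge\eta\sqrt n/2.
$$
Thus $\mathbb E\langle x,y\rangle\ge\sqrt{kn}/4\ge2\lambda$. Hoeffding's inequality gives $\mathbb P(\langle x,y\rangle<\lambda)\le e^{-\lambda^2/(4k)}\le1/T$. The expected regret is at most $2dn+1$.

**One-bit protocols.** Fix the learner's coins. Draw the $x_i$ independently, each equal to $+1$ and to $-1$ with probability $k/(2d)$. Consider the modified instance in which every vector arm has mean zero, and let $P_x$ be the law of the bit sequence there. Let $\mathcal Y$ contain the vector arms pulled, together with the all-ones vector and its negative. We bound the nonnegative quantity $\max_{y\in\mathcal Y}\langle x,y\rangle$.

*Step 1: Stability.* We claim that, for every $x$ and each sign $s$,
$$
\sum_{i:x_i=0}\mathrm{TV}(P_x,P_{x+se_i})\le M. \tag{10}
$$
Couple the two bit sequences until they first differ. This bounds each distance by the $P_x$-expected sum, over batches, of the absolute difference between the conditional probabilities of the next bit.

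Fix the earlier bits. Suppose the next batch pulls index $i$ exactly $n_i$ times and returns the bit $Q$. Changing $x_i$ to $s$ multiplies the density of the rewards by a likelihood ratio $\Lambda_i$. Under $x$, these ratios are independent, with mean $1$ and variance $e^{n_i\eta^2}-1\le2n_i\eta^2$, because $\sum_in_i\eta^2\le1$. For suitable signs,
$$
\sum_i\big|\mathbb E[Q(\Lambda_i-1)]\big|=\mathbb E\Big[(Q-\tfrac12)\sum_i\pm(\Lambda_i-1)\Big]\le\frac{\sqrt2}2\le1.
$$
Summing over batches proves (10).

*Step 2: Selection.* Choose $\hat y\in\mathcal Y$ with probability proportional to $e^{\beta\langle x,y\rangle}$, where $\beta=\sqrt{\ln(T+2)/k}$. Since $|\mathcal Y|\le T+2$,
$$
\mathbb E\max_{y\in\mathcal Y}\langle x,y\rangle\le\mathbb E\langle x,\hat y\rangle+\frac{\ln(T+2)}\beta.
$$
Let $g_i(x)=\mathbb E[\hat y_i\mid x]$. For fixed $\mathcal Y$, the derivative of the mean of $\hat y_i$ with respect to $x_i$ is $\beta\operatorname{Var}(\hat y_i)\le\beta$. Hence, when $x_i=0$,
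$$
|g_i(x+se_i)-g_i(x)|\le\beta+2\,\mathrm{TV}(P_x,P_{x+se_i}).
$$
Using $\mathbb P(x_i=0)\ge1/2$ and (10), we obtain
$$
\mathbb E\langle x,\hat y\rangle=\frac k{2d}\sum_i\mathbb E\big[g_i(x+e_i)-g_i(x-e_i)\mid x_i=0\big]\le k\beta+\frac{4kM}d=k\beta+4\sqrt k.
$$
The expected maximum is therefore at most $6\sqrt{k\ln(T+2)}=\lambda/4$.

*Step 3: Regret.* By Markov's inequality, with probability at least $3/4$ the modified run pulls no $y$ with $\langle x,y\rangle\ge\lambda$. On this event the true run, coupled through the same noise, is identical. For large $k$, we also have $f_x\in\mathcal F$ with probability at least $3/4$. When both events occur, every pull has gap at least $1-\eta\ge1/2$. Averaging over the learner's coins shows that some member of $\mathcal F$ has expected regret at least $T/4$. ∎

## Appendix D. Proof of Theorem 1 (Fixed Batch Size)

Fix $f\in\mathcal F$ and an environment with mean $f$, and write $R=R_T(\mathsf A,f)$. Sections D.1 and D.2 apply to both algorithms.

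### D.1 The Ideal Run

Extend the environment beyond the horizon by noiseless rewards. The *ideal run* continues until the main loop ends, with three modifications:

1. The outcome of a probe is reversed if it violates (5).
2. The output of $\mathrm{Estimate}(a,\varepsilon)$ is replaced by $f(a)$ if it misses its accuracy, and always when $\varepsilon=w_0/4$.
3. If $\mathrm{Search}$ omits the first index that fired, its output is replaced by that index alone.

In the actual protocol, if an error makes a step undefined, the learner plays an arbitrary arm until the end.

A call with $\varepsilon=w_0/4$ takes more than $T$ pulls, so its output cannot affect the first $T$ arms. At most $T$ probes and $T$ calls to $\mathrm{Estimate}$ begin within the horizon. The number of sequences of widths drawn within it is at most $T$ in Algorithm 1, and $O(NL)=O(TL^3)$ in Algorithm 2. By (5) and Lemmas 3 and 5, the two runs pull the same first $T$ arms except with probability $O(1/T)$. This changes the expected regret by $O(1)$.

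Each committed round uses at least one real pull, so the horizon is exhausted once $T$ rounds have been committed. Gaps are nonnegative, so we may bound the regret of all pulls in the ideal run. We work with this run from now on. It commits at most $2T$ rounds.

Every correction in the ideal run is valid. It concerns a probe $(a,W)$ that fired at full or half width, with $W$ not small. Thus $|\delta(a)|>W/4\ge3\alpha$, and an estimate of accuracy $W/4$ gives the correct sign.

### D.2 The Simulated Transcript

We first show that rejections do not bias the simulation.

**Lemma 6 (Decoding).** *Condition on the history before an attempt and on its window, widths, padding arm and rewards in Step 2. The attempt is accepted with probability exactly*
$$
\rho=\frac1r\Big(1-\frac1r\Big)^{r-1}\ge\frac1{er},
$$
*and on acceptance $I$ is decoded correctly.*

*Proof.* The conditioning determines $I$ and is independent of $h$. So $h(I)=1$ with probability $1/r$. In that case, $\mathcal L$ contains $I$ and has at most $r$ elements. It is produced without reading any other value of $h$. Given $\mathcal L$, its other elements all have value zero with probability $(1-1/r)^{|\mathcal L|-1}$. The final coin contributes $(1-1/r)^{r-|\mathcal L|}$, and the product of the three probabilities is $\rho$. On acceptance, $I$ is the only element of $\mathcal L$ with value one. ∎

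Write $\tilde a_t$, $\tilde y_t$ and $\tilde W_t$ for the arm, reward and width of committed round $t$. Call the round *charged* if its probe fired or its width is small. Let $N_{\rm ch}$ be the number of charged rounds.

**Lemma 7 (Simulation).**

1. *Condition on round $t$ being committed, on the earlier committed rounds and their widths, on the current predictor, and on $\tilde a_t$. Then $\tilde W_t$ has law $\pi$.*
2. *Summing over committed rounds, $\mathbb E\sum_t\Delta(\tilde a_t)\le vR$.*
3. $\mathbb E[N_{\rm ch}]=O(H)$.

*Proof.* Fix an attempt, and condition on the history before it and on its acceptance. By Lemma 6, acceptance does not change the joint law of the window, the widths and the rewards in Step 2.

The probes run in increasing order, before any padding, and the environment does not see future pulls. We may therefore generate these variables in the order
$$
a_1,\ W_1,\ \text{rewards of probe }1,\ a_2,\ W_2,\ \text{rewards of probe }2,\ \dots
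$$
Position $i$ is committed exactly when $I\ge i$ and $\ell'\ge i$. In both algorithms this event is determined before $a_i$ is generated. On this event, the earlier positions are committed with the predicted rewards that were used to generate $a_i$. So $a_i$ has the law prescribed by $\mathsf A^v$ for the simulated transcript, and $W_i$ is an independent draw from $\pi$.

Condition also on $a_i$. Its committed reward is $u(a_i)+Z$, where $Z$ is the output of $\mathrm{Debias}$ if $I=i$ and is zero otherwise. If $\phi_{W_i}(\delta(a_i))\ne0$, then (6) gives $W_i=w_0$ or $|\delta(a_i)|>W_i$. The width is then forced or the probe fires, so $I=i$. Lemma 4 holds whatever happened before the call to $\mathrm{Debias}$. Consequently,
$$
\mathbb E[Z]=\sum_w\pi(w)\frac{\phi_w(\delta(a_i))}{\pi(w)}=\delta(a_i),\qquad
\mathbb E[Z^2]\le\sum_w\frac{16mw^2}{\pi(w)}\le\frac{64}3m^2\le v.
$$
The reward thus has conditional mean $f(a_i)$ and conditional variance at most $v$. The same computation applies in the small-$B$ regime, where $\mathrm{Debias}$ is always called.

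Now partition the event that round $t$ is committed according to the attempt and position that supply it, and average. This proves part 1. It also shows that, given the earlier simulated transcript, $\tilde a_t$ follows $\mathsf A^v$, and that $\tilde y_t$ then has mean $f(\tilde a_t)$ and variance at most $v$.

After the run ends, complete the transcript to $vT$ rounds by running $\mathsf A^v$ on noiseless rewards. These properties then hold in every round. Average each consecutive block of $v$ rewards. By orthogonality of martingale differences, the averaged transcript satisfies (1), and its arms follow $\mathsf A$. It is therefore distributed as a run of $\mathsf A$ in some environment with mean $f$. This proves part 2.

Each committed round whose probe fired causes a correction. By Lemma 2, part 1 and (4),
$$
\mathbb E[N_{\rm ch}]\le D_\alpha(\mathcal F)+2T\cdot144H/T=O(H).\qquad∎
$$

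### D.3 Regret Bound

Parts 1 and 2 of Lemma 7 and (4) give
$$
\mathbb E\sum_t\frac{\Delta(\tilde a_t)}{\tilde W_t^2}=O(LvR). \tag{11}
$$
In the small-$B$ regime we have $B=O(L^2)$. Lemmas 4 and 7 and (11) then bound the regret by $O(L^4vR)$. We now assume $B\ge4\bar c$, so that $\ell=\Theta(B/L^2)$.

**Debiasing regret.** A call in round $t$ makes $O(L^2B+L^3/\tilde W_t^2)$ pulls of $\tilde a_t$ in expectation. If the round is not charged, the call occurred because $c(\tilde W_t/2)>B/2$. Then $B=O(L/\tilde W_t^2)$, and the second term absorbs the first. By (11) and Lemma 7, these calls contribute
$$
O(L^4vR+L^2BH). \tag{12}
$$

**Probing and decoding regret.** Condition on the history before an attempt. Let $S=\sum_{i\le\ell}\Delta(a_i)$, and let $a_{\rm pad}$ be the padding arm. Each batch in Steps 2 and 3 has regret at most
$$
U=\sum_{i\le\ell}c(W_i/2)\Delta(a_i)+B\Delta(a_{\rm pad}),\qquad\text{and}\qquad \mathbb E[U]=\Big(\bar c+\frac B\ell\Big)\mathbb E[S]=O(L^2)\,\mathbb E[S].
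$$
There are at most $1+h(I)\cdot O(rL)$ such batches. The bit $h(I)$ has mean $1/r$ and is independent of $U$. Their expected regret is therefore $O(L^3)\,\mathbb E[S]$.

We next compare $S$ with what is committed. Let $S'$ be the total gap of the rounds that would be committed on acceptance, and let $\chi$ indicate that one of them would be charged. Consider the event
$$
\mathcal O=\Big\{\sum_{i\le\ell}c(W_i/2)\le B/2\Big\}.
$$
It is independent of the window. Since $\ell\bar c\le B/4$, it has probability at least $1/2$ by Markov's inequality. On $\mathcal O$ we have $\ell'=\ell$, and every forced width in the window is small. So either the whole window would be committed or $\chi=1$. As $S\le2\ell$, Lemma 6 gives
$$
\tfrac12\,\mathbb E[S]\le\mathbb E[S\mathbf 1_{\mathcal O}]\le\mathbb E[S'+2\ell\chi]=\frac1\rho\,\mathbb E\big[\mathbf 1\{\text{accepted}\}(S'+2\ell\chi)\big].
$$
Sum over attempts, using $1/\rho=O(L)$ and Lemma 7. Steps 2 and 3 contribute at most
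$$
O(L^4)\Big(\mathbb E\sum_t\Delta(\tilde a_t)+\ell\,\mathbb E[N_{\rm ch}]\Big)=O(L^4vR+L^2BH). \tag{13}
$$

**Total regret.** Add (12), (13) and the $O(1)$ term from Section D.1. Since $v=O(L^2)$, the total is $O(L^6R+L^2BH)$. The environment was arbitrary, so Theorem 1 follows. ∎

## Appendix E. Proof of Theorem 2 (Free Batch Lengths)

If $K>T$, the trivial bound $2T$ is $O(\sqrt{HT})$. Assume $K\le T$, so that $\bar\ell\le2T/K$.

### E.1 Number of Batches and Termination

An iteration has $O(L)$ rehearsal batches, at most one further probing batch, at most one $\mathrm{Search}$, and at most $m$ calls to $\mathrm{Estimate}$. Each call to either routine uses $O(L^2)$ batches. The total is therefore always $O(NL^3)=O(HL^5)$.

We show that the ideal run commits at least $T$ rounds within $N$ iterations, except with probability $O(1/T)$. Call an iteration *productive* if its rehearsal makes a correction or its attempt is accepted. A rehearsal draws at most $2\bar\ell$ widths. By (4), it meets a small width with probability at most $576H/K<1/2$. By Lemma 6, each iteration is thus productive with conditional probability at least $\rho/2$.

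Every productive iteration does at least one of the following.

- It makes a correction. This happens at most $H$ times.
- It commits a small width. By Lemma 7, the number of these is dominated by a Binomial$(2T,144H/T)$ variable. It is $O(H+L)$ except with probability $1/T$.
- It commits a whole window. By (8), this multiplies $n+1$ or $\Gamma$ by at least $1+1/K$. Both quantities are nondecreasing and lie between $1$ and $O(T)$, so this happens $O(HL)$ times.

Hence there are $O(HL)$ productive iterations, except with probability $1/T$. By a Chernoff bound, the probability of running all $N$ iterations with fewer than $N\rho/4$ productive ones is at most $e^{-N\rho/16}$. Since $N\rho=\Omega(C_0HL)$, the claim follows for large $C_0$. The final batch therefore contributes $O(1)$ to the expected regret.

### E.2 Regret of One Iteration

Condition on the history before an iteration. Let $G_n=\sum_{t=0}^n|f^*-u_t|$, so that $|f^*-\bar u|\le G_n/(n+1)$. Neither condition in (8) holds before the last position of a window. Every possible window therefore satisfies
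$$
\sum_{i\le\ell}|f^*-u(a_i)|\le\frac{n+1}K|f^*-\bar u|+\frac\Gamma K+2\le\frac{G_n+\Gamma}K+2=:\Psi. \tag{14}
$$

Let $\mu(a)$ be the probability that a sample yields the arm $a$. Then $\sum_a\mu(a)\le1$, and $\bar\ell\mu(a)$ is the expected number of occurrences of $a$ in a window. Put $\gamma=(\sum_a\mu(a)\delta(a)^2)^{1/2}$. By (14) and the Cauchy–Schwarz inequality,
$$
\sum_a\mu(a)\Delta(a)\le\Psi/\bar\ell+\gamma. \tag{15}
$$

By (9), each sample is decisive with probability at least $q=\gamma^2/4$. A stage containing a decisive sample ends the iteration, because either it contains a small width or that sample is probed and fires. Stage $s$ is preceded by $s-1$ samples, and the attempt is preceded by at least $\bar\ell$ samples. Count the attempt as $\bar\ell$ further samples. The expected number of samples in the iteration is then at most
$$
J=\sum_{s=1,2,4,\dots;\ s\le\bar\ell}s(1-q)^{s-1}+\bar\ell(1-q)^{\bar\ell}\le3\min\{\bar\ell,1/q\}.
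$$

Exclude $\mathrm{Debias}$ for now. A sample or window position with width $W$ causes $O(L^2/W^2)$ pulls of its arm. This includes its probe, its $O(L)$ probes in $\mathrm{Search}$, and a possible call to $\mathrm{Estimate}$. By (4), the expectation is $O(L^3)$. Using (15), the expected regret of the iteration is at most
$$
O(L^3)\,J\,(\Psi/\bar\ell+\gamma)=O(L^3)\big(\Psi+\sqrt{\bar\ell}\big), \tag{16}
$$
since $\gamma\min\{\bar\ell,4/\gamma^2\}\le2\sqrt{\bar\ell}$.

### E.3 Regret Bound

Let $G$ be the final value of $G_n$, and put $\delta_t=f(\tilde a_t)-u_t$. In Algorithm 2 every decisive committed round is charged. By (9) and Lemma 7,
$$
\mathbb E\sum_t\delta_t^2\le4\,\mathbb E[N_{\rm ch}]=O(H).
$$
At most $2T$ rounds are committed, so the Cauchy–Schwarz inequality gives
$$
\mathbb E[G]\le1+\mathbb E\sum_t\big(\Delta(\tilde a_t)+|\delta_t|\big)\le vR+O(\sqrt{HT}). \tag{17}
$$

Suppose round $t$ is committed by an attempt that starts with $n$ committed rounds. Then $t\le2n+1$, so the value of $\bar u$ used for it satisfies $|f^*-\bar u|\le2G/t$. Throughout the run,
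$$
\Gamma\le1+G+\sum_{t\le2T}\frac{2G}t=O(1+LG).
$$
Thus $\Psi=O(1+LG/H)$ in every iteration. Summing (16) over at most $N=O(HL^2)$ iterations and applying (17) gives
$$
O(HL^5)\Big(\frac{L\,\mathbb E[G]}H+\sqrt{\frac TH}\Big)=O\big(L^8R+L^6\sqrt{HT}\big).
$$
By Lemma 4 and (11), the calls to $\mathrm{Debias}$ add $O(L^6R)$. Adding the $O(1)$ terms from Sections D.1 and E.1 proves Theorem 2. ∎

## Appendix F. Proofs of the Corollaries

### F.1 Proof of Corollary 2

By (3), $H=O(p)$. It remains to supply a sequential algorithm that works under (1). We use phased elimination with robust inverse-propensity estimates, as in Camilleri et al. (2021).

In phase $j$, take a design on the active arms whose second-moment matrix $\Sigma$ satisfies $b^\top\Sigma^{-1}b\le d$ for every active $b$. It exists by the Kiefer–Wolfowitz theorem, with the inverse taken on the active span. Draw $n_j=O(4^jd\log(|\mathcal A|T))$ arms independently from this design.

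For each active $b$, the variables $b^\top\Sigma^{-1}A_tY_t$ have conditional mean $f(b)$ and conditional second moment at most $2d$. Lemma 1 therefore estimates all active means to within $2^{-j}$, in all completed phases, except with probability $1/T$. Remove the arms whose estimate trails the largest by more than $2^{1-j}$.

On the success event an optimal arm survives, and every arm in phase $j$ has gap at most $8\cdot2^{-j}$. The regret is at most
$$
\sum_j8\cdot2^{-j}\min\{n_j,T\}=O\Big(\sqrt{dT\log(|\mathcal A|T)}\Big).
$$
Only phases with $8\cdot2^{-j}\ge\Delta_{\min}$ contribute, so it is also $O(d\log(|\mathcal A|T)/\Delta_{\min})$.

Alternatively, first restrict $\mathcal A$ to one maximizer of each function in the cover. This leaves at most $e^p$ arms and costs at most $1$ in total regret. Applying Theorem 1 to these algorithms gives both claims. ∎

### F.2 Proof of Corollary 3

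Each set $\Theta$ has a Euclidean $\frac1{2T}$-cover of log-size $O(k\log(dT))$. For vectors, this follows from the volume bound and a union over supports. For matrices, Candès and Plan (2011, Lemma 3.1) give an $\varepsilon$-cover of size at most $(9/\varepsilon)^{(d_1+d_2+1)s}$. Since $\psi$ is $1$-Lipschitz and the arms lie in the unit ball, (3) gives $H=O(k\log(dT))$. Corollary 1 and the trivial bound $2T$ give the upper bound.

Each $\Theta$ contains the unit sphere of a subspace of dimension at least $k/2$. By the Gilbert–Varshamov bound, it therefore contains $\max\{2,e^{\Omega(k)}\}$ points with pairwise inner products at most $1/2$. Put $\gamma=\psi(0.95)-\psi(0.9)$. An arm with gap less than $\gamma$ under $\theta$ has $\langle a,\theta\rangle>0.9$. This cannot hold for two of the chosen points, since $\|\theta+\theta'\|_2\le\sqrt3<1.8$. Proposition 1 and the inequality $R_{T,B}^*\ge R_T^*$ now give both lower bounds. ∎
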